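# Nearest Neighbor Opinion Dynamics Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Papachristou and Fotakis predict user interests by repeatedly moving each of $n$ users to the mean of her $k$ nearest neighbors. Their main theorem states that this iteration stops in finite time and reaches accuracy $D$ in $O(\log(1/D)/\log k)$ steps. **The theorem is false, so it has no proof at full strength.** One example with two opinions refutes both assertions. With short, elementary proofs, we determine when each assertion holds. Termination is guaranteed only for $k\in\{1,n\}$. For growing $k$, the iteration bound holds exactly when $n-k\le k^{1-\Omega(1)}$. Even asymptotic convergence fails: we construct a periodic orbit in the plane, surrounded by an open set of non-convergent initial states. Finite-time convergence does hold, almost surely and for all parameters, for the stochastic model that the iteration approximates.

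> *"All things move and nothing remains still." (Heraclitus, in Plato's Cratylus)*

## 1 Introduction

Users of a social network have limited attention and tend to spend it on people who resemble them. A natural model lets every agent average the opinions of the $k$ agents closest to her. This interaction is *not reciprocal*: an agent may listen to someone who does not listen to her.

Papachristou and Fotakis [10] derive this averaging rule as the mean-field approximation of their *Nearest Neighbor Influence Model* (NNIM). For opinions in $[0,1]^d$, their Theorem 1 makes two assertions.

- **(F)** The iteration converges in finite time whenever ties are broken by a consistent total order.
- **(R)** After $O(\log(1/D)/\log k)$ iterations, the total variation distance to the limit is below $dD$.

**Approach and Contribution.** Take $k=2$ and three agents with opinions $(0,0,1)$. The first two never move, and the third averages her opinion with $0$. The state at time $t$ is $(0,0,2^{-t})$, so (F) is false. With $k$ agents at $0$ and $k-1$ agents at $1$, the second group is at $(1-1/k)^t$ at time $t$. It needs $\Omega(k\log(1/D))$ steps, so (R) is false as well.

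We therefore ask how much of the theorem survives, and give three answers.

1. For $n<2k$, the two-opinion example has the slowest possible rate. This determines the range of validity of (F) and (R) (Theorem 1 and Corollary 1).
2. For $d\ge2$, the iteration need not have a limit, even for the values of $k$ used in [10] (Theorem 2).
3. The stochastic NNIM stops in finite time almost surely (Theorem 3).

The proofs use no result of [10]. We do not settle whether the iteration always has a limit when $d=1$ and $n\ge 2k$.

### 1.1 Related Work

**Nearest neighbor dynamics** have been studied in continuous time [1, 3], with asynchronous updates [12], and with a single neighbor [5]. The closest work is by Rossi and Frasca [12]. They prove consensus for $n<2k$ in the scalar asynchronous model. They also observe that a few newcomers are drawn to an existing cluster without moving it, which is the mechanism of our two-opinion example. Ceragioli, Frasca and Rossi [3, Proposition 3] prove the corresponding consensus result in continuous time, using a shared neighbor. Our upper bound is the synchronous version of that argument, and an instance of Dobrushin's contraction estimate [4].

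**Bounded confidence models** with a common radius [9] do stop in finite time [2]. With heterogeneous radii they can cycle, as Etesami and Touri showed [6]; see also [8, 11]. These constructions use stationary *anchor* agents, as ours does. They also choose the agents' radii individually, whereas here all agents follow the same rule. We know of no earlier periodic orbit for synchronous $k$-nearest-neighbor averaging.

**Rotating polygons** are a familiar obstruction to consensus on circles and spheres with a fixed directed graph [13, 14]. In our orbit, a ring of anchors takes the place of the circle, and the opinions themselves determine the graph.

**Absorption** of the stochastic model follows from the standard method of exhibiting a favorable sequence of moves, which is also used in [12, Theorem 8].

## 2 The Nearest Neighbor Influence Model

Let $U$ be a set of $n$ agents and let $1\le k\le n$. In the stochastic NNIM, agent $u$ holds a vector $X_u^{(t)}\in\{0,1\}^d$. She computes the mean of the $k$ vectors nearest to hers in Hamming distance, counting her own. She then draws each coordinate of $X_u^{(t+1)}$ from the Bernoulli distribution with the corresponding mean. Given the current state, all draws are independent.

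### 2.1 The Mean-Field Iteration

The inference algorithm of [10] replaces the random vectors by parameters $\phi_u^{(t)}\in[0,1]^d$ and iterates

$$
\phi_u^{(t+1)}=\frac1k\sum_{v\in K^{(t)}(u)}\phi_v^{(t)}. \tag{1}
$$

Here $K^{(t)}(u)$ consists of the $k$ agents nearest to $u$ in Euclidean distance, counting $u$ herself. The initial parameters are averages of the binary vectors of core users, so every rational initial state can occur.

When the limits $\phi_u^*$ exist, we follow [10] and add the total variation distances of the Bernoulli coordinates:

$$
\Delta(t)=\sum_{u\in U}\|\phi_u^{(t)}-\phi_u^*\|_1 .
$$

Our refutation of (R) lets $D\to0$ with $n,k,d$ fixed. It is therefore unaffected if $\Delta$ is rescaled, for example by $1/2$ or $1/n$.

All results below hold under every tie-breaking rule. The proofs are in Appendix A.

**Theorem 1.** *Let $2\le k<n$ and $d\ge1$. Put $m=\min\{k-1,\,n-k\}$ and $\theta=m/k$.*

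*(a) For some binary initial state, $\Delta(t)=dm\,\theta^t$ for all $t\ge0$.*

*(b) If $n<2k$, then from every initial state all agents converge to a common opinion, and $\Delta(t)\le dn\,\theta^t$.*

Say that *(R) holds with constant $C$* for $(n,k)$ if every trajectory converges and, for every $D\in(0,1)$,

$$
\Delta(t)<dD\qquad\text{whenever}\qquad t\ge C\left(1+\frac{\log(1/D)}{\log k}\right).
$$

**Corollary 1.** *Assertion (F) holds for all initial states if and only if $k\in\{1,n\}$. For $2\le k<n$:*

*(a) If $n-k\le k^{1-c}$ with $c>0$, then (R) holds with constant $2/c$.*

*(b) If (R) holds with a constant $C<(k-1)\ln k$, then $n-k\le k^{1-1/C}$.*

The next theorem shows that (F) cannot be repaired by deleting the words "in finite time."

**Theorem 2.** *Let $k$ be a multiple of $4$ or any sufficiently large integer. Let $n\ge44k$ and $d\ge2$. Then (1) has an orbit of period $40$. Moreover, from every initial state in a nonempty open subset of $([0,1]^d)^n$, some agent moves by more than $1/30$ at every step.*

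For large $n$, this covers both choices made in [10], namely $k=\lceil\log n\rceil$ and $k=\lceil\sqrt n\rceil$. The open set contains rational states, so the initialization can produce such trajectories.

Call a state *clustered* if every opinion present in it is held by at least $k$ agents.

**Theorem 3.** *For all $n,k,d$ and every initial distribution, the stochastic NNIM almost surely reaches a clustered state in finite time and stays there.*

## 3 A Rotating Configuration

We identify the plane with $\mathbb C$. For $k\ge4$, put

$$
z=e^{i\pi/20},\qquad p=\lfloor k/4\rfloor,\qquad q=k-2p,\qquad \lambda=p/k .
$$

Define $b$, and then $a$, by the linear equations

$$
(1-2\lambda)\,b+\lambda(1+i)=zb,\qquad\quad \lambda+(1-2\lambda)\,b+\lambda a=z. \tag{2}
$$

The agents occupy three kinds of sites.

- *Outer sites.* Each of $1,i,-1,-i$ holds $p$ agents.
- *Inner sites.* Each of $b,ib,-b,-ib$ holds $q$ agents.
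- *Anchors.* Each of the $40$ points $az^j$ holds at least $k$ agents.

Any $n\ge44k$ can be accommodated by placing surplus agents at the anchors. For $k=4$, already $n=172$ suffices.

Each inner group is pulled toward the next outer group, and draws its own outer group after it. The anchors keep the figure from shrinking. Equations (2) make the net effect a rotation by $9^\circ$.

For $\lambda=1/4$ we have, to four decimals,

$$
z\approx0.9877+0.1564\,i,\qquad b=\frac{1+i}{4z-2}\approx0.6139+0.3157\,i,\qquad a=4z-1-2b\approx1.7230-0.0057\,i .
$$

Table 1 accounts for all sites as seen from $1$ and from $b$. It uses the identity $|1-i^jb|=|i^{-j}-b|$. It also uses $-\pi/40<\arg a<0$, which makes $a$ and then $az$ the anchors nearest to $1$.

**Table 1.** Distances for $\lambda=1/4$. Numerical values are accurate to $0.001$.

| From | To | Distance | Neighbors taken |
|---|---|---|---|
| $1$ | $1$ | $0$ | $p$ |
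| | $b$ | $0.499$ | $q$ |
| | $a$ | $0.723$ | $p$ |
| | other anchors | $\ge\lvert 1-az\rvert\approx0.751$ | none |
| | other inner sites | $\ge\lvert i-b\rvert\approx0.919$ | none |
| | other outer sites | $\ge\sqrt2$ | none |
| $b$ | $b$ | $0$ | $q$ |
| | $1$ | $0.499$ | $p$ |
| | $i$ | $0.919$ | $p$ |
| | other inner sites | $\ge\sqrt2\,\lvert b\rvert\approx0.976$ | none |
| | anchors | $\ge\lvert a\rvert-\lvert b\rvert\approx1.033$ | none |
| | $-1,\,-i$ | $\ge\lvert b+i\rvert\approx1.452$ | none |

## 4 Discussion & Conclusion

The argument in the appendix of [10] fails at three points.

- Its Lemma 4 uses the inequality $\mathbf 1\{v\in K(u)\}\ge\frac1n\mathbf 1\{u\in K(v)\}$. This says that the neighbor relation is symmetric, which fails at $(0,0,1)$ with $k=2$.
- Its Lemma 6 says that a common limit must be reached in finite time. The same example refutes this.
- Its Lemma 7 applies Friedman's eigenvalue bound [7]. That bound concerns random undirected regular graphs, while the graphs in (1) are directed and determined by the opinions. Random initial opinions do not restore the conclusion (Lemma 5 below).

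Our results do not bear on the prediction accuracy measured in [10]. They do show that an implementation needs a cap on the number of iterations. By Theorem 2, a rule that waits for successive iterates to be close may never stop.

The remaining question is whether (1) always converges on the line. Theorem 1 answers it for $n<2k$, and the construction of Section 3 needs a second dimension.

## A Convergence Properties of NNIM

**Tie Breaking.** In our examples, every tie that affects a neighbor set is between agents with equal opinions, so it does not affect the update. The other arguments allow arbitrary ties. We repeatedly use one fact: if at least $k$ agents share an opinion, all their neighbors are at distance zero, so they never move.

**Rate of Convergence.** Let $m$ and $\theta$ be as in Theorem 1. The next two lemmas hold for any norm.

**Lemma 1 (Two Opinions).** *Start $m$ agents at $\mathbf 1=(1,\dots,1)$ and the rest at $\mathbf 0$. At time $t$, the first group is at $\theta^t\mathbf 1$ and the second is at $\mathbf 0$.*

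*Proof.* The second group has $n-m\ge k$ members, so it never moves. Since $m<k$, each member of the first group takes her whole group and $k-m$ agents at $\mathbf 0$. Her opinion is multiplied by $m/k$. ∎

**Lemma 2 (Contraction).** *Fix a coordinate, and let $I_t$ be the smallest interval containing its $n$ values at time $t$. Then $I_{t+1}\subseteq I_t$ and $|I_{t+1}|\le\frac{n-k}{k}|I_t|$.*

*Proof.* Averages of points of $I_t$ lie in $I_t$. For any $u,v$, the sets $K^{(t)}(u)\setminus K^{(t)}(v)$ and $K^{(t)}(v)\setminus K^{(t)}(u)$ have the same size, which is at most $n-k$. Subtract the updates of $u$ and $v$, cancel the common neighbors, and pair off the rest. Each pair contributes at most $|I_t|/k$ in absolute value. ∎

**Proof of Theorem 1.** Part (a) is Lemma 1. If $n<2k$, then $\theta=(n-k)/k<1$. By Lemma 2, in each coordinate the intervals $I_t$ are nested and have length at most $\theta^t$. They shrink to a point, and at time $t$ every agent is within $\theta^t$ of it. Summing over agents and coordinates gives (b). ∎

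**Proof of Corollary 1.** For $k=1$ nobody moves, and for $k=n$ all agents agree after one step. In every other case, Theorem 1(a) gives a trajectory that never reaches its limit.

(a) Here $n<2k\le k^2$ and $\theta\le k^{-c}$, so $\Delta(t)<d\,k^{2-ct}$. The right side is at most $dD$ once $t\ge(2+\log_k(1/D))/c$.

(b) On the trajectory of Theorem 1(a), $\Delta(t)<dD$ forces $t>\ln(1/D)/\ln(1/\theta)$. Letting $D\to0$ in (R) gives

$$
\frac1{\ln(1/\theta)}\le\frac{C}{\ln k},\qquad\text{that is,}\qquad m\le k^{1-1/C}.
$$

If $m=k-1$, then $\ln(1/\theta)\le1/(k-1)$, and hence $C\ge(k-1)\ln k$. This contradicts the hypothesis, so $m=n-k$. ∎

**Non-Convergence.** We turn to the configuration of Section 3.

**Lemma 3 (Rotation).** *Let $k$ be a multiple of $4$ or sufficiently large. At every step, the anchor agents stay fixed and every other opinion is multiplied by $z$.*

*Proof.* If $4$ divides $k$, then $\lambda=1/4$. Table 1 shows that the three sites nearest to $1$ are $1,b,a$, and that the three nearest to $b$ are $b,1,i$. Both orders are strict, and all remaining sites are strictly farther away. The points $a$ and $b$ depend continuously on $\lambda$, and $\lambda\to1/4$ as $k\to\infty$. These finitely many strict inequalities therefore also hold for all large $k$.

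Since $2p+q=k$, the neighbor counts are those in the last column of Table 1. By (2), the agents at $1$ move to $z$ and the agents at $b$ move to $zb$. Each anchor holds at least $k$ agents, so the anchors stay fixed.

The set of anchors is invariant under multiplication by $z$, and hence by $i=z^{10}$. By symmetry, the other six moving groups are also multiplied by $z$. The new arrangement of sites is the old one rotated by $z$, still with at least $k$ agents at each anchor. The argument now repeats. ∎

**Proof of Theorem 2.** Map the plane into $\mathbb R^d$ by $w\mapsto(1+i)/2+w/4$, setting any further coordinates to $1/2$. This map commutes with averaging and preserves comparisons of distances. For $\lambda$ near $1/4$, all sites have modulus below $2$, so their images lie in $(0,1)^d$. Lemma 3 gives an orbit of period $40$. On it, each outer agent moves by $|z-1|/4>0.039$ per step.

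Choose $0<\varepsilon<0.002$ so that $4\varepsilon$ is smaller than every distance between distinct sites and every gap in the strict comparisons of Lemma 3, after scaling. By rotational symmetry, these quantities do not depend on time.

Suppose every agent is within $\varepsilon$ of her position on the orbit. Each distance then changes by at most $2\varepsilon$, so every agent takes the same number of neighbors from each group as she does on the orbit. Her new error is an average of errors of norm at most $\varepsilon$. By induction, all agents remain within $\varepsilon$ of the orbit forever. Each outer agent thus moves by more than $0.039-2\varepsilon>1/30$ at every step. ∎

**The Stochastic Model.** Sampling allows a small group to vanish in one step, which the averaging in Lemma 1 never does.

**Proof of Theorem 3.** A clustered state never changes. In any state, an agent adopts the vector of any prescribed neighbor with probability at least $k^{-d}$. In particular, she keeps her own vector with at least this probability.

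If the state is not clustered, choose a vector held by fewer than $k$ agents. Each holder has a neighbor with a different vector. With probability at least $k^{-dn}$, every holder copies such a neighbor and all other agents keep their vectors. The number of distinct vectors then decreases.

A state with a single vector is clustered. So from any state, the process is clustered within $n$ steps with probability at least $k^{-dn^2}$. Therefore

$$
\Pr[X^{(t)}\text{ is not clustered}]\le\bigl(1-k^{-dn^2}\bigr)^{\lfloor t/n\rfloor}\longrightarrow0. \qquad ∎
$$

**Random Initial Opinions.** Lemma 7 of [10] asserts a decay of $o(k^{-t/2})$ for (1) on the line, with high probability as $n\to\infty$. We show that this fails for uniform random opinions. We first reprove the part of [10, Lemma 1] that we need.

**Lemma 4 (Order).** *If $d=1$ and $\phi_u^{(t)}<\phi_v^{(t)}$, then $\phi_u^{(t+1)}\le\phi_v^{(t+1)}$.*

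*Proof.* Drop the index $t$. The set $K(u)$ minimizes $\sum_{w\in K}(\phi_w-\phi_u)^2$ over $k$-sets $K$, and likewise for $v$. Compare each minimizer with the other and add the two inequalities. This gives

$$
(\phi_v-\phi_u)\Bigl(\sum_{w\in K(v)}\phi_w-\sum_{w\in K(u)}\phi_w\Bigr)\ge0. \qquad ∎
$$

**Lemma 5 (Typical Failure).** *Fix $k\ge2$, and draw $n$ opinions independently and uniformly from $[0,1]$. With probability tending to $1$ as $n\to\infty$, there are an agent and a number $c>0$ such that her distance from her limit is $c(1-1/k)^t$ for all $t\ge1$.*

*Proof.* Divide $[0,1]$ into $n$ equal cells, and give each cell the local coordinate $[0,14]$. Call a cell *slow* if it contains exactly $r=3k-1$ opinions: $k$ in $[2,3]$, $k-1$ in $[5,6]$, and $k$ in $[11,12]$. By the multinomial formula, a given cell is slow with probability tending to

$$
\rho=\frac{e^{-1}\,14^{-r}}{k!\,(k-1)!\,k!}>0 .
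$$

Two given cells are both slow with probability tending to $\rho^2$. By Chebyshev's inequality, a slow cell exists with probability tending to $1$.

In a slow cell, the left and right groups merge in one step at points $\alpha\in[2,3]$ and $\beta\in[11,12]$, and stay there. Each middle agent takes her own group and the largest opinion of the left group. So the middle group merges at some $x\in(\alpha,6]$.

By Lemma 4, and because agents at $\alpha$ or $\beta$ never move, all other agents remain outside $(\alpha,\beta)$ from time $1$ on. Since $x-\alpha\le4<5\le\beta-x$, each middle agent takes her own group and one agent at $\alpha$. Hence $x-\alpha$ is multiplied by $1-1/k$ at every later step. ∎

Thus (F) fails with high probability for every fixed $k\ge2$. The rate $o(k^{-t/2})$ fails with high probability for every fixed $k\ge3$, since then $1-1/k>k^{-1/2}$.
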